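# Can the Transformer Filter Attend to Its Entire Past?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Transformer Filter of Goel and Bartlett approximates the Kalman Filter by attending to its last $H$ tokens, at an inverse temperature $\beta$ of order $H^2$. We ask what happens when no token is ever discarded. Uniform approximation then fails at every temperature: for every exponentially unstable plant, an arbitrarily small disturbance can cause an arbitrarily large burst in the state. Mean-square approximation nevertheless holds for every disturbance sequence. The reason is a new inequality for causal Gaussian attention. Over all token sequences in $\mathbb R^n$, the largest time-averaged squared displacement is asymptotic to $\min\{\log H,\,c_\star n\}/\beta$, where $c_\star\approx0.826$ is explicit. Under Gaussian noise the filter does much better than this worst case. We prove that its excess LQG cost with unbounded context is $(\Xi+o(1))/\beta^2$, and we compute $\Xi$.

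## 1 Introduction

Goel and Bartlett [6] showed that one softmax self-attention block can track the Kalman Filter uniformly in time, and can replace it inside an LQG controller. Their Transformer Filter computes a Kalman update and averages it with the preceding $H-1$ updates, using Gaussian weights. Their bound on the squared error is of order $H^2/\beta$.

The construction has no positional encoding, so the window is its only protection against stale tokens. A standard causal mask has no window. Without one, the current update competes with a growing number of old updates, each of which is weighted as though it were new. The output is also fed back, so errors made by the block become part of its context. In this paper we ask whether the filter still works when $H=\infty$ and $\beta$ is fixed.

Work on long contexts suggests that it might not. Chen et al. [3] find that $\beta$ must grow like $\log H$ for attention to act as the identity. Their tokens are separated, which forces the dimension to be at least of order $\log H$. Bruno et al. [2] treat fixed dimension, with a fixed query and random keys, and Hayase and Karakida [9] find the critical temperature of a single row of scores. A feedback loop calls for a different kind of estimate. It must hold for all token sequences, and it must use the fact that every query later becomes a key.

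### 1.1 Key contributions

We first determine how far causal Gaussian attention can move the average token (Theorem 1). The squared displacement grows like $(\log H)/\beta$ until $\log H$ reaches $c_\star n$, and then it stops growing. The bound for a single token is a standard entropy estimate; compare [10]. The saturation and its sharp constant appear to be new. The closest earlier results are the covering lemmas of Stone [14] and Devroye and Wagner [4], which bound the total weight that a sample receives from an unmasked smoother. Under a causal mask this total weight is unbounded. We handle early tokens separately, and we replace covering numbers by kernel energy, as in the theory of maximum diversity [11]. We also prove a Hardy inequality for causal attention (Theorem 2).

We next apply these bounds to filtering and control (Theorems 3 and 4). For uniform approximation, the factor $H^2$ in [6] can be replaced by $\log H$, and by nothing of smaller order. For mean-square approximation, a single temperature serves every window length, including $H=\infty$.

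Finally, we find the leading term of the excess LQG cost when $H=\infty$ (Theorem 5). For independent samples from a smooth density, Gaussian smoothing is known to move a point along the gradient of the log-density [5]; this underlies recent analyses of attention [2, 12]. Here the tokens are produced by the attention block itself, and fresh noise may enter in only a few directions. We recover the missing smoothness by applying Stein's identity [13] along successively larger reachable subspaces.

## 2 Preliminaries

### 2.1 Filtering and Control

The plant is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\qquad x_t\in\mathbb R^n .$$
Fix gains $L,K$ such that $F=A-LC$ and $G=A+BK$ have spectral radius less than one. Stars denote signals in the reference loop, whose controller is
$$\widehat x^\star_{t+1}=(G-LC)\widehat x^\star_t+Ly^\star_t,\qquad u^\star_t=K\widehat x^\star_t .$$
*Filtering* is the case $B=0$, $K=0$. There only $F$ needs to be stable.

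In the *LQG model*, $w$ and $v$ are independent centered Gaussian white noises, and $v_t$ has nonsingular covariance. The matrix $L$ is the steady-state Kalman gain. The matrix $K=-\Lambda^{-1}B^\top PA$ is optimal for the stage cost $x^\top Qx+u^\top Ru$, where $P$ solves the control Riccati equation and $\Lambda=R+B^\top PB$. We take $\widehat x_0^\star=0$, and we let $x_0$ be an independent centered Gaussian vector with the steady-state error covariance. The following is standard [8].

**Fact 1.** *In the LQG model, the innovations $\eta_t=y^\star_t-C\widehat x^\star_t$ are i.i.d. $N(0,\Omega)$ with $\Omega\succ0$, and $\widehat x^\star_{t+1}=G\widehat x^\star_t+L\eta_t$. The error $x_t^\star-\widehat x_t^\star$ is centered and independent of $\eta_0,\dots,\eta_{t-1}$. For all $x,u$,*
$$x^\top Qx+u^\top Ru=\|\Lambda^{1/2}(u-Kx)\|^2+x^\top Px-(Ax+Bu)^\top P(Ax+Bu).$$

### 2.2 The Transformer Filter

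Let $H\in\{1,2,\dots,\infty\}$, and let $W_t=\{i\ge0:t-H<i\le t\}$ be the window at time $t$. Given tokens $z_0,z_1,\ldots\in\mathbb R^n$, define
$$Z_t=\sum_{i\in W_t}e^{-\beta\|z_i-z_t\|^2},\qquad \alpha_{i,t}=\frac{e^{-\beta\|z_i-z_t\|^2}}{Z_t},\qquad \widehat x_t=\sum_{i\in W_t}\alpha_{i,t}z_i .$$
We call $m_t=\widehat x_t-z_t$ the *displacement*. The Transformer Filter generates its tokens and controls by
$$z_0=\widehat x_0^\star,\qquad z_{t+1}=(G-LC)\widehat x_t+Ly_t,\qquad u_t=K\widehat x_t .$$
The token $z_t$ is called $\widetilde x_t$ in [6]. The attention parameters constructed there do not depend on $H$, so $H=\infty$ is the same block under the ordinary causal mask. We omit the zero padding used in [6]. It changes the formula for $m_t$ only when $t<H-1$, and does not affect our upper bounds on long-run averages.

The two loops share their initial state and disturbances. Define the transfer functions
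$$\mathcal F(\zeta)=(I-\zeta F)^{-1},\qquad \mathcal G(\zeta)=\zeta(I-\zeta G)^{-1}BK\,\mathcal F(\zeta),$$
where $\zeta$ is the unit delay. For a transfer function, $\|\cdot\|_\infty$ is its $\ell_2$ gain and $\|\cdot\|_1$ is the sum of the spectral norms of its Taylor coefficients.

**Fact 2.** *Let $g_t=(\widehat x_t-x_t)-(\widehat x^\star_t-x^\star_t)$. Then $g=\mathcal Fm$ and $x-x^\star=\mathcal Gm$.*

Indeed, $g_0=m_0=0$, and subtracting the two loops gives
$$g_{t+1}=Fg_t+m_{t+1},\qquad x_{t+1}-x^\star_{t+1}=G(x_t-x_t^\star)+BKg_t .$$

Throughout, a *cube* is a cell of the grid of side $n^{-1/2}$ in $\mathbb R^n$, so it has diameter one. The symbol $\lesssim$ hides a constant factor.

## 3 Causal Gaussian Attention on Arbitrary Tokens

In this section the tokens need not come from a dynamical system. Put $D_t=\beta\sum_{i\in W_t}\alpha_{i,t}\|z_i-z_t\|^2$, and define
$$c_\star=\min_{1/2<\theta<1}\frac{-\log(1-\theta^2)}{2(2\theta-1)}\approx0.826,\qquad \ell=\min\{\log H,\ c_\star n\}.$$

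**Theorem 1.** *There is an absolute constant $c_0$ such that the following hold for all $n$, $H$ and $\beta>0$.*

*(a) For every token sequence and every $t$, we have $\beta\|m_t\|^2\le D_t\le\log|W_t|$.*

*(b) For every token sequence and every $T\geq1$,*
$$\frac1T\sum_{t<T}D_t\le\Gamma:=\min\{\log H,\ c_\star n+c_0\log(n+1)\}.$$

*(c) Some bounded token sequence with $z_0=0$ satisfies*
$$\limsup_{T\to\infty}\frac\beta T\sum_{t<T}\|m_t\|^2\ge(1-o(1))\,\ell,$$
*where $o(1)$ tends to zero as $\ell\to\infty$.*

A large pile of old tokens can pull one query a long way. However, each such query leaves a key at its own location, and after enough visits these keys outweigh the pile. In high dimension the queries can avoid one another by spreading over a sphere around the pile. This succeeds up to squared radius $c_\star n/\beta$.

*Proof.* Rescale the tokens so that $\beta=1$, and write $k(z,z')=e^{-\|z-z'\|^2}$.

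(a) The first inequality is Jensen's. The entropy of $(\alpha_{i,t})_i$ equals $D_t+\log Z_t$ and is at most $\log|W_t|$. Since $Z_t\ge1$, the second inequality follows.

(b) By (a), it suffices to prove the bound involving $n$. Let $\theta$ attain the minimum defining $c_\star$, and put $\gamma=2\theta-1$. Split time into consecutive blocks of length $H$, using one block if $H=\infty$. Then $W_t$ consists of the part of $t$'s block up to $t$, together with a possibly empty final segment of the previous block.

*Step 1: few queries in a ball have a small normalizer.* Let $I$ be a finite set of times in one block. Suppose that their tokens lie in a ball of radius $\sqrt j$, and that $Z_t\le\lambda$ for all $t\in I$. We claim that
$$|I|\le\lambda\mu_j,\qquad \mu_j:=2e^{\gamma c_\star n+(1-\gamma)j}.\tag{1}$$
Center the ball at the origin. Let $Y,Y'$ be independent centered Gaussian vectors, each with independent coordinates of variance $\theta/(2-2\theta)$. Gaussian integration gives
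$$\mathbb E\,k(z,Y)=(1-\theta)^{n/2}e^{-(1-\theta)\|z\|^2},\qquad \mathbb E\,k(Y,Y')=\Big(\frac{1-\theta}{1+\theta}\Big)^{n/2}.$$
The kernel is positive definite, so Cauchy–Schwarz yields
$$\sum_{s,t\in I}k(z_s,z_t)\ge\frac{\big(\sum_{t\in I}\mathbb E\,k(z_t,Y)\big)^2}{\mathbb E\,k(Y,Y')}\ge|I|^2(1-\theta^2)^{n/2}e^{-2(1-\theta)j}=\frac{2|I|^2}{\mu_j}.$$
Of any two times in $I$, the earlier is in the window of the later. The left side is therefore at most $2\sum_{t\in I}Z_t\le2\lambda|I|$, which proves (1).

*Step 2: the weight placed at a given distance.* For an integer $j\ge1$, consider the pairs $(i,t)$ with
$$t<T,\qquad i\in W_t,\qquad j-1<\|z_i-z_t\|^2\le j .$$
Let $Tp_j$ be the sum of $\alpha_{i,t}$ over these pairs. Each term is at most $e^{1-j}/Z_t$.

We assign a rank $\rho\ge1$ to each pair. Consider the times $s$ in $i$'s block for which $z_s$ and $z_i$ share a cube. If $i$ and $t$ are in the same block, $\rho$ counts those with $s\le i$. Otherwise it counts those with $s\ge i$. In both cases all counted times belong to $W_t$, so
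$$Z_t\ge\rho\,e^{-(\sqrt j+1)^2}.$$
A ball of radius $\sqrt j$ meets at most $\kappa_j=(2\sqrt{nj}+2)^n$ cubes. Call a pair *light* if $\rho\le Z_t/\kappa_j$, and *heavy* otherwise.

Fix $t$. Within one cube and one block the ranks are distinct positive integers. Hence $t$ has at most $2Z_t$ light pairs, and their total weight is at most $2e^{1-j}$.

Now fix $i$ and one of the two possible blocks of $t$. This fixes $\rho$. Every heavy pair has
$$\lambda_1:=\rho e^{-(\sqrt j+1)^2}\le Z_t\le\rho\kappa_j=:\lambda_2 .$$
By (1), at most $\lambda\mu_j$ of these pairs have $Z_t\le\lambda$. Writing $1/Z_t=1/\lambda_2+\int_{Z_t}^{\lambda_2}\lambda^{-2}d\lambda$, we see that the sum of $1/Z_t$ over the heavy pairs is at most $\mu_j(1+\log(\lambda_2/\lambda_1))$.

Sum the light pairs over $t<T$ and the heavy pairs over $i<T$. Since $\log\kappa_j\le n(n+j+1)$, we obtain
$$p_j\le2e^{1-j}\Big[1+\mu_j\big(1+\log\kappa_j+(\sqrt j+1)^2\big)\Big]\lesssim(n+j)^2e^{-\gamma(j-c_\star n)},$$
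with an absolute constant.

*Step 3: summation.* Let $j_0=\lceil c_\star n+(2/\gamma)\log(n+1)\rceil$. Then $p_{j_0+j}\lesssim j^2e^{-\gamma j}$ for $j\geq 1$. The weights in each row sum to one, so
$$\frac1T\sum_{t<T}D_t\le j_0+\sum_{j\ge1}j\,p_{j_0+j}\le j_0+O(1).$$

(c) Fix $\delta\in(0,1)$, and put $b=\lceil1/\delta\rceil$ and $s=(1-\delta)\ell$. Let $z_t=0$ when $b$ divides $t$. Draw all other tokens independently and uniformly from the sphere of radius $\sqrt s$. Two independent tokens on this sphere have expected kernel value $e^{-s}\varphi(s)$, where
$$\varphi(s)=\mathbb E\,e^{s(2\omega-1)}$$
and $\omega$ is one coordinate of a uniform unit vector.

For $n\ge3$, the density of $\omega$ is at most $\sqrt n\,(1-\omega^2)^{(n-3)/2}$. By the definition of $c_\star$, the function
$$\tfrac12\log(1-\omega^2)+(1-\delta)c_\star(2\omega-1)$$
is negative on $(-1,1)$. It tends to $-\infty$ at both ends, so its maximum is some $-2\delta'<0$. With $s_1=(1-\delta)c_\star n$, it follows that
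$$\varphi(s_1)\le2\sqrt n\,e^{3-2\delta'(n-3)}\le e^{-\delta'n}$$
for large $n$. Since $s\le s_1$, Jensen's inequality gives $\varphi(s)\le\varphi(s_1)^{s/s_1}\le e^{-\delta'\ell}$.

Let $\ell$ be large. For all large $t$ we have $|W_t|\ge e^\ell$. Take such a $t$ not divisible by $b$, and split $Z_t=Z^0+Z^1$, where $Z^0$ is the contribution of the zero tokens. This contribution is deterministic, and
$$Z^0\ge\frac{|W_t|e^{-s}}{2b},\qquad \frac{\mathbb EZ^1}{Z^0}\le\frac{1+|W_t|e^{-s}\varphi(s)}{Z^0}\le2b\big(e^{-\delta\ell}+e^{-\delta'\ell}\big)\le\frac\delta2 .$$
Every token satisfies $z_t\cdot(z_t-z_i)\ge0$, so $-z_t\cdot m_t\ge sZ^0/Z_t$. Hence $\|m_t\|^2\ge s(1-2Z^1/Z^0)$, and $\mathbb E\|m_t\|^2\ge(1-\delta)s$.

These times have density at least $1-\delta$, and $\|m_t\|^2\le4s$ always. By the reverse Fatou lemma, some realization has limiting upper average at least $(1-\delta)^3\ell$. Since $\delta$ was arbitrary, (c) follows. ∎

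When all tokens coincide and $H=\infty$, attention is a running average, which is bounded on $\ell_q$ by Hardy's inequality. Our second result extends this to all tokens. We will use it in the LQG model.

**Theorem 2.** *Let $H=\infty$, $q>1$ and $b\ge0$. For all tokens, all $\beta$ and $T$, and all $f_i\ge0$,*
$$\sum_{t<T}\Big(\sum_{i\le t}\alpha_{i,t}\big(1+\sqrt\beta\,\|z_i-z_t\|\big)^bf_i\Big)^q\lesssim\sum_{i<T}f_i^q,$$
*with a constant depending only on $n,q,b$.*

*Proof.* Take $\beta=1$. Fix $\nu\in\mathbb Z^n$, and keep only the terms in which the cube $\mathcal Q'$ of $z_i$ is the cube $\mathcal Q$ of $z_t$ translated by $\nu/\sqrt n$. In these terms $\|z_i-z_t\|$ lies between
$$r_-=\max\{\|\nu\|/\sqrt n-1,\,0\}\quad\text{and}\quad r_+=\|\nu\|/\sqrt n+1 .$$
Arrange the values $\{f_i:i<T,\ z_i\in\mathcal Q'\}$ as a nonincreasing step function on $(0,\infty)$, with steps of length one followed by zero. Let $\bar f(s)$ be its average over $(0,s)$. Then $\bar f(s)$ is nonincreasing and $s\bar f(s)$ is nondecreasing.

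Suppose that $z_t$ is the $\rho$-th token to fall in $\mathcal Q$, and that $s$ tokens have fallen in $\mathcal Q'$ by time $t$. With $\Theta=e^{r_+^2-1}$, we have
$$Z_t\ge\max\{\rho/e,\ se^{-r_+^2}\}=e^{-r_+^2}\max\{\Theta\rho,s\}.$$
Since $r_+^2-r_-^2\le4r_+$, the retained terms in row $t$ sum to at most
$$(1+r_+)^be^{4r_+}\frac{s\bar f(s)}{\max\{\Theta\rho,s\}}\le(1+r_+)^be^{4r_+}\bar f(\Theta\rho).$$
Monotonicity and Hardy's integral inequality [7] give
$$\sum_{\rho\ge1}\bar f(\Theta\rho)^q\le\frac1\Theta\int_0^\infty\bar f(s)^q\,ds\le\frac1\Theta\Big(\frac q{q-1}\Big)^q\sum_{i<T:\,z_i\in\mathcal Q'}f_i^q .$$
Summing over $\mathcal Q$, the terms with offset $\nu$ define an operator on $\ell_q$ of norm at most
$$\frac q{q-1}(1+r_+)^be^{4r_+-(r_+^2-1)/q}.$$
These norms are summable over $\nu\in\mathbb Z^n$. ∎

## 4 Filtering

The first question for a dynamical system is:

> *In what sense does the Transformer Filter still approximate the Kalman Filter as its window grows?*

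**Theorem 3.** *For every $H\le\infty$, every $\beta>0$ and every observation sequence,*
$$\|\widehat x_t-\widehat x_t^\star\|^2\le\|\mathcal F\|_1^2\,\frac{\log|W_t|}\beta,\qquad \frac1T\sum_{t<T}\|\widehat x_t-\widehat x^\star_t\|^2\le\|\mathcal F\|_\infty^2\,\frac\Gamma\beta$$
*for all $t$ and $T$. Conversely, suppose that $\widehat x_0^\star=0$.*

*(a) If $L\ne0$ and $N$ is an integer with $2\le N\le H$, some observation sequence produces a squared error of $\log(N-1)/(4\beta)$.*

*(b) If $L$ has rank $n$, some bounded observation sequence satisfies*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\|\widehat x_t-\widehat x^\star_t\|^2\ge\frac{(1-o(1))\,\ell}{(1+\|F\|)^2\beta}.$$

Thus $\beta=O(n\|\mathcal F\|_\infty^2/\varepsilon^2)$ gives root-mean-square error $\varepsilon$ for every window length. When $F=0$, the upper and lower mean-square bounds have the same leading constant.

*Proof.* In filtering, $g=\widehat x-\widehat x^\star$. The upper bounds follow from Fact 2 and Theorem 1.

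For (a), use zero observations to make $z_0=\dots=z_{N-2}=0$. Then choose $y_{N-2}$ so that $\beta\|z_{N-1}\|^2=\log(N-1)$. The zero tokens receive exactly half the weight, so $g_{N-1}=m_{N-1}=-z_{N-1}/2$.

For (b), take the tokens from Theorem 1(c). The bounded observations $y_t=L^\dagger(z_{t+1}-F\widehat x_t)$ generate them, where $\dagger$ denotes the pseudoinverse. Since $m_t=g_t-Fg_{t-1}$, we have $\sum_{t<T}\|m_t\|^2\le(1+\|F\|)^2\sum_{t<T}\|g_t\|^2$. ∎

## 5 Control

We now close the loop:

> *Can a controller that never discards a token regulate an unstable plant, and at what cost?*

**Theorem 4.** *For every $H\le\infty$, every $\beta>0$ and all disturbances,*
$$\|x_t-x_t^\star\|^2\le\|\mathcal G\|_1^2\,\frac{\log|W_t|}\beta,\qquad \frac1T\sum_{t<T}\|x_t-x_t^\star\|^2\le\|\mathcal G\|_\infty^2\,\frac\Gamma\beta .$$
*Suppose that $A$ has an eigenvalue $\lambda$ with $|\lambda|>1$, and that $x_0=\widehat x_0^\star=0$. There are $c,N_0>0$, depending only on $A,B,C,K,L$, with the following property. For every integer $N$ with $N_0\le N\le H$, a single disturbance of norm $(\beta N)^{-1/2}$ causes*
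$$\sup_t\|x_t\|\ge c\sqrt{(\log N)/\beta}.$$

The reference state under this disturbance is $O((\beta N)^{-1/2})$. The factor $\log H$ is therefore necessary for every such plant, and the uniform guarantee of [6] has no analogue at $H=\infty$. The mechanism resembles bursting in adaptive control [1]: a long quiet period leaves the controller unresponsive.

*Proof.* The upper bounds follow from Fact 2 and Theorem 1.

For the lower bound, rescale all signals so that $\beta=1$. Let $\psi$ be a complex unit vector with $\psi^*A=\lambda\psi^*$. Choose a real unit vector $a$ with $|\psi^*a|\ge1/2$. Set $w_{N-1}=N^{-1/2}a$, and set all other disturbances to zero. Then $z_0=\dots=z_N=0$ and $x_N=N^{-1/2}a$.

Put $\tau=\lceil\log N/\log|\lambda|\rceil$ and $c=1/(4+4\|LC\|)$. Suppose that $\|x_t\|\le c\sqrt{\log N}$ for $N\le t\le N+\tau$. We claim that, for large $N$, these times satisfy
$$\|z_t\|\le\tfrac12\sqrt{\log N},\qquad\|\widehat x_t\|\le N^{-2/3}.$$
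Assume that the first bound holds up to time $t$. The window contains at least $N-\tau$ zero tokens and at most $\tau$ others. Hence $Z_t\ge(N-\tau)N^{-1/4}$, and
$$\|\widehat x_t\|\le\frac{\tau\sqrt{\log N}}{2Z_t}\le N^{-2/3}.$$
It follows that
$$\|z_{t+1}\|\le\|G-LC\|N^{-2/3}+c\|LC\|\sqrt{\log N}\le\tfrac12\sqrt{\log N},$$
which completes the induction.

We now have $|\psi^*x_{t+1}|\ge|\lambda||\psi^*x_t|-\|BK\|N^{-2/3}$ throughout this interval. Therefore
$$\|x_{N+\tau}\|\ge|\lambda|^\tau\Big(\frac{N^{-1/2}}2-\frac{\|BK\|N^{-2/3}}{|\lambda|-1}\Big)\ge\frac{\sqrt N}4$$
for large $N$, a contradiction. ∎

Theorems 3 and 4 do not use optimality of the gains, so they also cover $H_\infty$ filters and controllers of the same form. For the optimal gains and Gaussian noise we can say more. In the LQG model, let $\Delta_T$ be the expected average cost of the Transformer controller over the first $T$ steps, minus that of the reference controller. Define
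$$S=\sum_{j\ge0}G^jL\Omega L^\top(G^\top)^j,\qquad \Xi=\frac14\lim_{t\to\infty}\mathbb E\Big\|\Lambda^{1/2}K\sum_{j=0}^tF^jS^\dagger\widehat x^\star_{t-j}\Big\|^2 .$$
The matrix $S$ is the stationary covariance of the Kalman estimate. Both quantities depend only on the linear reference loop.

**Theorem 5.** *In the LQG model, for every $H$ and $\beta$,*
$$\limsup_{T\to\infty}\Delta_T\le\|\Lambda^{1/2}K\mathcal F\|_\infty^2\,\Gamma/\beta .$$
*If $H=\infty$, then*
$$\lim_{\beta\to\infty}\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\big\|2\beta\,m_t+S^\dagger\widehat x_t^\star\big\|^2=0,\tag{2}$$
*and both $\liminf_T\Delta_T$ and $\limsup_T\Delta_T$ equal $(\Xi+o(1))/\beta^2$ as $\beta\to\infty$.*

To leading order, attending to the whole past shrinks the estimate by the matrix $I-S^\dagger/(2\beta)$. The constant $\Xi$ is positive whenever $KS^\dagger L\ne0$. For a scalar system with $S>0$,
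$$\Xi=\frac{\Lambda K^2(1+FG)}{4S(1-F^2)(1-FG)}.$$

*Proof.* Let $M_j$ be the Taylor coefficients of $\mathcal F+\mathcal G$. Since $M_0=I$, Fact 2 gives
$$z_t=\widehat x_t^\star+\sum_{j=1}^tM_jm_{t-j}.\tag{3}$$
By induction, $z_t$, $m_t$ and $g_t$ are smooth functions of $\eta_0,\dots,\eta_{t-1}$. The two terms in
$$u_t-Kx_t=K(\widehat x_t^\star-x_t^\star)+Kg_t$$
are therefore independent, and the first is centered. Sum the cost identity of Fact 1 over $t<T$ in each loop, take expectations, and subtract. The terminal terms are $O(\log T)$ by Theorem 4, so for fixed $\beta$,
$$\Delta_T=\frac1T\sum_{t<T}\mathbb E\|\Lambda^{1/2}Kg_t\|^2+O\Big(\frac{\log T}T\Big).$$
Since $g=\mathcal Fm$, the first claim follows from Theorem 1, and the last follows from (2) and the triangle inequality. It remains to prove (2).

*Step 1: notation and first bounds.* Put $\sigma=(2\beta)^{-1/2}$, and assume $\sigma\le1$. For a random sequence $X$, define
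$$[X]_q=\limsup_{T\to\infty}\Big(\frac1T\sum_{t<T}\mathbb E\|X_t\|^q\Big)^{1/q}.$$
Write $X=O(\sigma^r)$ if $[X]_q\lesssim\sigma^r$ for every $q\ge2$, with constants independent of $\sigma$. Write $X\approx Y$ if $[X-Y]_q=0$ for every $q$ and $\sigma$. These relations are preserved by fixed time shifts and stable linear filters, and orders multiply by Hölder's inequality.

Let $\xi=\xi_{i,t}=(z_i-z_t)/\sigma$, and write $\langle f\rangle_t=\sum_{i\le t}\alpha_{i,t}f_{i,t}$. A sequence inside angle brackets is always evaluated at the key index $i$. For every polynomial $\pi$, Theorem 2 gives
$$\big[\langle\pi(\xi)X\rangle\big]_q\lesssim[X]_q,\tag{4}$$
with a constant depending only on $n,q,\pi$. In particular, $m=\sigma\langle\xi\rangle=O(\sigma)$. By (3), $z-\widehat x^\star=O(\sigma)$, and so $z=O(1)$.

The $\rho$-th token to fall in a cube has $Z_t\ge\rho e^{-\beta}$. Thus, for fixed $\beta$ and $r$, only $O(T^{3/4})$ times satisfy both $\|z_t\|\le r$ and $Z_t\le T^{3/4}$. The expected fraction of times with $\|z_t\|>r$ is asymptotically at most $[z]_2^2/r^2$. Letting $r\to\infty$ gives
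$$\frac1T\sum_{t<T}\mathbb P(Z_t\le T^{3/4})\to0.\tag{5}$$
Since $Z_t\ge1$, this implies $1/Z\approx0$.

*Step 2: perturbing recent innovations.* Fix $h=(h_1,\dots,h_k)$, a list of $k$ vectors in the observation space. For $i\ge k$, let $\partial_i$ be the directional derivative that moves $\eta_{i-j}$ in direction $h_j$ for each $j\le k$. Define
$$U_i=\sum_{j=1}^kh_j^\top\Omega^{-1}\eta_{i-j},\qquad a(h)=\sum_{j=1}^kG^{j-1}Lh_j,\qquad \dot z_i=\partial_iz_i,\qquad \epsilon_i=\dot z_i-a(h).$$
Note that $a(h)=\partial_i\widehat x_i^\star$. For $i<k$, set $U_i=0$ and $\partial_i=0$. As $h$ varies, $a(h)$ fills the subspace
$$\mathcal V_k=\operatorname{range}[L,GL,\dots,G^{k-1}L].$$
Set $\mathcal V_0=\{0\}$. We have $\mathcal V_n=\operatorname{range}S$. All tokens lie in $\mathcal V_n$, because $z_0=0$ and $z_{t+1}=G\widehat x_t+L(y_t-C\widehat x_t)$.

Differentiating the softmax gives, for $i-k<s\le i$,
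$$\partial_im_s=(J_s-I)\,\partial_iz_s+\sum_{i-k<j\le s}E_{j,s}\,\partial_iz_j,\tag{6}$$
where
$$J_s=\langle\xi\xi^\top\rangle_s-\langle\xi\rangle_s\langle\xi\rangle_s^\top,\qquad E_{j,s}=\alpha_{j,s}\big(I-(\xi_{j,s}-\langle\xi\rangle_s)\xi_{j,s}^\top\big).$$
By (4), $J=O(1)$. The function $(1+\|\xi\|^2)e^{-\|\xi\|^2/2}$ is bounded, so
$$\max_j\|E_{j,s}\|\lesssim(1+\|\langle\xi\rangle_s\|)/Z_s\approx0 .$$
Theorem 1(a) also bounds $\|J_s\|$ and $\|E_{j,s}\|$ deterministically by a multiple of $\log(s+2)$. Hence (3) and (6) give $\|\dot z_i\|\lesssim\log^k(i+2)$.

For each $r\ge0$ we claim that
$$(J-I)a=O(\sigma^r)\ \text{ for all }a\in\mathcal V_{k-1}\quad\Longrightarrow\quad\epsilon=O(\sigma^r)\ \text{ for all $h$ of length }k.\tag{7}$$
To see this, proceed through $s=i-k+1,\dots,i-1$, regarding each quantity as a sequence in $i$. The derivative $\partial_i\widehat x_s^\star$ is a fixed vector in $\mathcal V_{k-1}$. If the earlier derivatives $\partial_im_j$ are $O(\sigma^r)$, then (3) shows that $\partial_iz_s$ equals this vector plus $O(\sigma^r)$. Equation (6) then gives $\partial_im_s=O(\sigma^r)$. Applying (3) at $s=i$ proves (7). The hypothesis always holds for $r=0$, so $\dot z=O(1)$.

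*Step 3: Stein's identity for attention averages.* Let $\phi_i$ be either $1$ or the variable $U_i'$ associated with a second list $h'$. Pad the lists with zeros to the same length, and put $\dot\phi_i=\partial_i\phi_i$. We claim that for every scalar polynomial $\pi$,
$$\big\langle\phi\,(\nabla\pi(\xi)-\pi(\xi)\xi)\cdot\dot z\big\rangle\approx\sigma\big\langle(\phi U-\dot\phi)\,\pi(\xi)\big\rangle.\tag{8}$$
Let $\Psi(\xi)=\pi(\xi)e^{-\|\xi\|^2/2}$. For deterministic $y\in\mathbb R^n$, set
$$X_i(y)=(\partial_i-U_i)\big[\phi_i\Psi((z_i-y)/\sigma)\big].$$
Gaussian integration by parts gives $\mathbb E[X_i(y)\mid\eta_0,\dots,\eta_{i-k-1}]=0$. It is justified by the deterministic bound on $\dot z_i$. Moreover, $X_i$ depends only on $\eta_0,\dots,\eta_{i-1}$.

View $X_i$ as a random element of the $L^2$ Sobolev space of order $n$ on $\mathbb R^n$. The expected inner product of $X_i$ and $X_j$ vanishes when $|i-j|\ge k$. The Sobolev norm is translation invariant, so the expected squared norm of $X_i$ is $\lesssim\log^{2k}(i+2)$, with a constant that may depend on $\sigma$. This norm dominates the supremum norm up to a constant. Therefore
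$$\mathbb E\sup_y\Big|\sum_{i\le t}X_i(y)\Big|^2\lesssim(t+1)\log^{2k}(t+2).$$

The difference of the two sides of (8) is $Y_t=\sigma Z_t^{-1}\sum_{i\le t}X_i(z_t)$. By the last display, Markov's inequality and (5),
$$\frac1T\sum_{t<T}\mathbb P\big(|Y_t|>T^{-1/12}\big)\to0 .$$
By (4), every $[Y]_q$ is finite. Hölder's inequality now gives $Y\approx0$, proving (8).

Write $a=a(h)$. Take $\phi=1$ in (8), first with $\pi=1$ and then with $\pi$ equal to each coordinate function. We obtain
$$a\cdot\langle\xi\rangle\approx-\sigma\langle U\rangle-\langle\xi\cdot\epsilon\rangle,\tag{9}$$
$$(I-J)a\approx\sigma\big(\langle U\xi\rangle-\langle U\rangle\langle\xi\rangle\big)-\langle(I-\xi\xi^\top)\epsilon\rangle-\langle\xi\rangle\langle\xi\cdot\epsilon\rangle.\tag{10}$$
Taking $\phi=U'$ and $\pi=1$ gives
$$a\cdot\langle U'\xi\rangle\approx-\sigma\langle U'U-\dot U'\rangle-\langle U'\xi\cdot\epsilon\rangle.\tag{11}$$

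*Step 4: two inductions.* Suppose that $(J-I)a=O(\sigma)$ for all $a\in\mathcal V_{k-1}$, which is trivial for $k=1$. By (7), $\epsilon=O(\sigma)$ for every $h$ of length $k$. By (10) and (4), $(J-I)a=O(\sigma)$ for all $a\in\mathcal V_k$. Induction shows that $\epsilon=O(\sigma)$ for every fixed $h$.

Since $\xi\in\mathcal V_n$, equations (9) and (11) now give $\langle\xi\rangle=O(\sigma)$ and $\langle U'\xi\rangle=O(\sigma)$ for every $h'$. The first term on the right of (10) is therefore $O(\sigma^2)$. Repeating the induction with $r=2$ shows that $\epsilon=O(\sigma^2)$ for every fixed $h$. Multiplying (9) by $\sigma$ yields
$$a(h)\cdot m=-\sigma^2\langle U\rangle+O(\sigma^3).\tag{12}$$

*Step 5: the leading term.* Fix $a\in\mathcal V_n$ and $k\ge n$. Let $S_k$ be the sum of the first $k$ terms defining $S$, and choose
$$h_j=\Omega L^\top(G^\top)^{j-1}S_k^\dagger a .$$
Then $a(h)=a$, and for $i\ge k$,
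$$U_i=a^\top S_k^\dagger\big(\widehat x_i^\star-G^k\widehat x^\star_{i-k}\big).$$
By (4) and Step 1, $\langle\widehat x^\star\rangle=\langle z\rangle+O(\sigma)=\widehat x^\star+O(\sigma)$. Also by (4), the attention average of the delayed sequence $\widehat x^\star_{i-k}$ is bounded in $[\cdot]_2$, uniformly in $k$ and $\sigma$. Substituting in (12), we find
$$\limsup_{\sigma\to0}\big[a\cdot(\sigma^{-2}m+S^\dagger\widehat x^\star)\big]_2\lesssim\|S_k^\dagger-S^\dagger\|+\|S_k^\dagger\|\,\|G^k\|,$$
with a constant independent of $k$. The matrices $S_k$ all have range $\mathcal V_n$ and converge to $S$, so the right side tends to zero as $k\to\infty$. Both $m_t$ and $S^\dagger\widehat x_t^\star$ lie in $\mathcal V_n$. Letting $a$ run through a basis of $\mathcal V_n$ proves (2). ∎

The limit $T\to\infty$ is taken first in Theorem 5, and we have not determined how long the loop takes to reach the $\beta^{-2}$ regime. The mean-square bounds of Theorems 3 and 4 hold at every horizon.
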